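\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mult}{mult}

\title{The GDOF of the one-to-many MISO Gaussian interference channel: message splitting without degradedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the generalized degrees of freedom (GDOF) of the Gaussian interference channel in which one $M$-antenna transmitter serves a single-antenna receiver and interferes with $k$ single-antenna links, all cross links having the same strength exponent. Every receiver hears at most one interferer, but the $k$ interference signals need not be degraded versions of each other. For all complex coefficients outside the trivial zero-forcing case, the symmetric GDOF is an explicit function of an entropy exponent, which for $M=2$ is the sum-difference exponent of Katz and Tao. For integer coefficients this gives the symmetric capacity within $\cO(1)$, and the arithmetic Kakeya conjecture becomes equivalent to a statement about these channels. Message splitting with circularly symmetric Gaussian codebooks, with any fixed number of parts and any fixed symbol extension, is bounded by the same formula with rank in place of entropy. This bound is tight for weak interference. For $M\le3$ the rank exponent is determined by the orders to which a polynomial can vanish at the channel vectors. For $M=2$ and pairwise independent channel vectors, Gaussian message splitting attains the optimal symmetric GDOF with three users. With four or more users it fails on every such channel unless the interference is very strong.
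\end{abstract}

\section{Introduction}

Most of what is known about the capacity of the interference channel (IC) rests on the message splitting of Han and Kobayashi~\cite{HK}. With two users, it achieves the capacity of the injective deterministic IC~\cite{EC}. With Gaussian codebooks it comes within a constant gap of the capacity of the two-user Gaussian IC, for one antenna~\cite{ETW} or several~\cite{KV}.

With more users, a receiver can profit when signals from different interferers overlap, and independent random codebooks do not arrange this~\cite{CJ08,BPT}. Several results show that random coding becomes optimal again, exactly or up to a bounded gap, once such overlap is ruled out. They cover the single-antenna one-to-many IC~\cite{BPT}, a class of symmetric single-input multiple-output ICs~\cite{GJ}, the deterministic many-to-one IC with resolvable interference~\cite{CJ09}, and the symmetric injective deterministic IC~\cite{KA}.

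Bae, Lee and Kang~\cite{BLK} extended this line to a 3-user multi-antenna IC with unequal cross links, using three parts per message. Their deterministic model states two hypotheses separately. The first is \emph{injectivity}: a receiver that knows its own signal can recover each interference signal. The second is \emph{degradedness}: the interference signals caused by one transmitter form a chain. The results just listed have both properties. Bae et al.\ remark that superposition coding would probably not suffice in their deterministic model without the second, and they leave that case aside.

We ask what determines the generalized degrees of freedom (GDOF) of a Gaussian IC that is injective but not degraded, and how much of it message splitting obtains. The scheme of~\cite{BLK} views each transmitter as the interferer of a one-to-many channel. We therefore take that channel and give the interferer $M$ antennas, so that its links are multiple-input single-output (MISO). No two interferers ever meet, so the usual reason for structured codes is absent. Only degradedness has been removed.

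The answer involves two exponents. The optimal symmetric GDOF is a function of an entropy exponent $\sigma$ (Theorem~\ref{thm:gdof}). Gaussian message splitting, as defined in Section~\ref{sec:model}, is bounded by the same function of a rank exponent $\tau$, with equality for weak interference (Theorem~\ref{thm:split}). Theorems~\ref{thm:tau} and~\ref{thm:sigma} evaluate and compare these exponents. When direct and cross links are equally strong, the consequences include the following.
\begin{itemize}
\item A 4-user channel with coefficients $0,\pm1$ has symmetric capacity $\frac{\sigma}{1+\sigma}\log\rho+\cO(1)$ at signal-to-noise ratio $\rho$. Here $\sigma$ is the best constant in the Katz--Tao inequality $H(X-Y)\le\sigma\max\{H(X),H(Y),H(X+Y)\}$~\cite{KT99}, whose exact value is open. The pre-log lies between $0.6418$ and $0.6471$, and Gaussian message splitting gives exactly $3/5$.
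\item The arithmetic Kakeya conjecture~\cite{KT02,GR} holds if and only if two-antenna channels with pairwise independent integer vectors can have symmetric pre-log arbitrarily close to $1/2$.
\item For almost all channels with $M=3$ and $k\ge3$ interfered links, the optimal symmetric pre-log is $3/4$. Gaussian message splitting gives exactly $1/(2-k^{-1/2})$ when $k$ is a square. For other $k\ge10$, that formula is equivalent to Nagata's conjecture on plane curves~\cite{Nagata}.
\end{itemize}

Additive combinatorics entered the study of the IC in~\cite{EO,WSV,SB16}, through sums of \emph{independent} signals from different transmitters. Here it enters through \emph{dependent} signals on the antennas of one transmitter. Stotz and B\"olcskei~\cite{SBvec} express the degrees of freedom of almost all vector ICs as an optimization of information dimensions. Our formula holds for every choice of coefficients in our model. This matters because the Kakeya channels lie in a set of measure zero, and it requires a converse without Diophantine conditions (Lemma~\ref{lem:grid}). The generic value of $\sigma$ comes from real interference alignment~\cite{MGMK}, used as for the compound MISO broadcast channel~\cite{GJW,MA}. Other borrowed tools are credited where they appear.

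Section~\ref{sec:model} gives the model. Section~\ref{sec:det} studies the two exponents and relates them to Gaussian mutual informations. Section~\ref{sec:gau} derives and interprets the GDOF, and Section~\ref{sec:con} concludes.

\paragraph{Notation}
Logarithms have base 2, and $x^+=\max\{x,0\}$. $H$ is entropy and $\mathsf h$ is differential entropy. $\G$ is the ring of Gaussian integers, and $D(r)\subset\C$ is the closed disc of radius $r$ about $0$. Integer parts $\lfloor\cdot\rfloor$ and fractional parts $\{\cdot\}$ act on the real and imaginary parts of each coordinate. Sums of sets are sumsets. Constants in $\cO(\cdot)$ may depend on the channel vectors, but never on $\rho$ or the block length.

\section{Channel model and preliminaries}
\label{sec:model}

The users are numbered $0,\dots,k$. Transmitter 0 has $M$ antennas and every other node has one. Fix nonzero vectors $h_0,\dots,h_k\in\C^M$, known to all nodes, and put $\ell_j(x)=h_j^Tx$. The channel is
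\begin{equation}
\label{eq:ch}
\begin{aligned}
y_0&=\rho^{1/2}\ell_0(x_0)+z_0,\\
y_j&=\rho^{1/2}x_j+\rho^{\alpha/2}\ell_j(x_0)+z_j,\qquad 1\le j\le k,
\end{aligned}
\end{equation}
where $\rho\ge2$, $\alpha>0$, the noises are i.i.d.\ $\mathcal{CN}(0,1)$, and each transmitter has average power at most 1. We write $\bar\alpha=\max\{1,\alpha\}$ and call the interference weak if $\alpha\le1$. The forms $\ell_j$ act on sequences letter by letter.

We assume throughout that $h_0$ lies in the span of $h_1,\dots,h_k$. Otherwise zero forcing gives every user one degree of freedom.

Let $\mathcal C(\rho)$ be the capacity region. The GDOF region $\mathcal D(\alpha)$ consists of the limits of $R(\rho)/\log\rho$ as $\rho\to\infty$, with $R(\rho)\in\mathcal C(\rho)$. We also put
\[
C_{sym}=\max_{R\in\mathcal C(\rho)}\min_jR_j,\qquad
d_{sym}(\alpha)=\lim_{\rho\to\infty}\frac{C_{sym}}{\log\rho}.
\]
The existence of this limit is part of Theorem~\ref{thm:gdof}.

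\emph{Gaussian message splitting} with $L$ parts and symbol extension $T$ is the following class of schemes. Transmitter 0 divides its message into $L$ parts, encodes them with independent random codebooks, and sends the sum of the codewords. Each letter spans $T$ channel uses. The letters of codebook $l$ are i.i.d.\ circularly symmetric $\mathcal{CN}(0,\Sigma_l)$ in $\C^{MT}$, with $\sum_l\mathrm{Tr}\,\Sigma_l\le T$. The covariances and the rates of the parts may depend on $\rho$ in any way. The other encoders and all decoders are unrestricted and may depend on these codebooks. Rates are achievable if the error probability, averaged over the codebooks, tends to zero with the code length. With $R_{T,L}(\rho)$ the supremum of the achievable symmetric rates, define
\[
d_G(\alpha)=\sup_{T,L}\ \limsup_{\rho\to\infty}\frac{R_{T,L}(\rho)}{\log\rho}.
\]
The Gaussian encoders of~\cite{ETW,BLK} are of this type, with $T=1$ and $L\le3$.

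For a random vector $v\in\C^n$ with finite second moment, let
\[
J(v)=I(v;v+z)=\mathsf h(v+z)-\mathsf h(z),
\]
where $z\sim\mathcal{CN}(0,I)$ is independent of $v$. We need some standard estimates.

\begin{lemma}
\label{lem:J}
\begin{enumerate}
\item[(a)] $J(v)$ is at most each of $H(v)$, $\sum_iJ(v_i)$ and $n\log(1+E\|v\|^2/n)$.
\item[(b)] If $|c|\ge1$, then $J(v)\le J(cv)\le J(v)+n\log|c|^2$.
\item[(c)] For any joint law, $|J(v)-J(v')|\le J(v-v')+n$.
\item[(d)] Suppose the coordinates of $v$ lie in a finite set with at most $N$ points in any disc of radius 1. Then $H(v)\le J(v)+n\log N+\cO(n)$.
\item[(e)] Let $a$ take finitely many values, with mass function $p$. Let $\phi$ be an independent random map into $\C^n$ such that $E_\phi e^{-\|\phi(b)-\phi(b')\|^2/2}\le\kappa$ for all distinct values $b,b'$ of $a$. Then, with $J$ computed for fixed $\phi$,
\[
E_\phi J(\phi(a))\ge E\min\Big\{\log\frac1{p(a)},\log\frac1\kappa\Big\}-2n.
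\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the first inequality in (b) follow from data processing, subadditivity and the Gaussian maximum entropy bound. The second inequality in (b) is $\mathsf h(cv+z)\le\mathsf h(cv+cz)$.

For (c), put $e=v-v'$ and let $z'$ be an independent copy of $z$. By (b) and data processing,
\[
J(v)-n\le J(v/\sqrt2)\le I(v',e;v'+z,e+z')\le J(v')+J(e).
\]
Then exchange $v$ and $v'$.

For (d), let $Z(y)$ be the sum of $e^{-|y-b|^2}$ over the points $b$ of the set. Summing over unit squares gives $Z(y)=\cO(N)$. With $q(v|y)=\prod_ie^{-|y_i-v_i|^2}/Z(y_i)$, we have $H(v|v+z)\le-E\log q(v|v+z)\le n\log N+\cO(n)$.

For (e), let $a'$ be an independent copy of $a$. Jensen's inequality over $z$ gives
\[
\mathsf h(\phi(a)+z)\ge n\log2\pi-E_a\log E_{a'}e^{-\|\phi(a)-\phi(a')\|^2/2}.
\]
Jensen's inequality over $\phi$ now gives $E_\phi J\ge-E\log(p(a)+\kappa)-n\log(e/2)$, which implies the claim.
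\end{proof}

\section{Deterministic modeling}
\label{sec:det}

\subsection{The entropy exponent and the rank exponent}

Remove the noise and the power constraint, and let transmitter 0 send a random vector $u\in\C^M$ with finitely many values. It delivers $H(\ell_0(u))$ bits to its own receiver and occupies $H(\ell_j(u))$ bits at receiver $j$. Let $\mathcal T\subset\mathbb R^{k+1}$ be the closure of the set of $(t_0,\dots,t_k)$ such that
\[
t_0\le\lambda H(\ell_0(u)),\qquad t_j\ge\lambda H(\ell_j(u))\quad(1\le j\le k)
\]
for some such $u$ and some $\lambda>0$. The \emph{entropy exponent} $\sigma$ is the least constant with
\begin{equation}
\label{eq:sigma}
H(\ell_0(u))\le\sigma\max_{j\ge1}H(\ell_j(u))\quad\text{for all }u.
\end{equation}
Thus $(t_0,t,\dots,t)\in\mathcal T$ exactly when $t\ge0$ and $t_0\le\sigma t$.

If the $h_j$ are integer vectors, we may take $u\in\Z^M$ without changing any of these entropies. Indeed, apply to each coordinate a $\mathbb Q$-linear map into $\mathbb Q$ that separates the finitely many values of the $\ell_j(u)$, and clear denominators. For $M=2$ and pairwise independent integer vectors, $\sigma$ is therefore the sum-difference exponent of the arithmetic Kakeya problem~\cite[(1.1)]{Tao}.

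A \emph{linear matrix} is a map $A(h)=\sum_{a=1}^Mh^{(a)}A^{(a)}$, where the $A^{(a)}$ are complex matrices of one size. It describes a linear code in which antenna $a$ sends $A^{(a)}w$, so that receiver $j$ sees $A(h_j)w$. The \emph{rank exponent} $\tau$ is the least constant with
\begin{equation}
\label{eq:tau}
\rank A(h_0)\le\tau\max_{j\ge1}\rank A(h_j)\quad\text{for all linear matrices }A.
\end{equation}
Signals along one direction show that $\sigma,\tau\ge1$. Since $h_0$ is a combination of at most $M$ of the other vectors, $\sigma,\tau\le M$.

Let $\mult_hF$ be the order of vanishing of a polynomial $F$ at $h$. Define
\[
\mu=\sup\Big\{\frac{\min_{j\ge1}\mult_{h_j}F}{\deg F}:\ F\text{ homogeneous},\ \deg F\ge1,\ F(h_0)\ne0\Big\}.
\]
If every nonzero $F$ were allowed, $1/\mu$ would be the Waldschmidt constant of the projective points $h_1,\dots,h_k$.

\begin{theorem}
\label{thm:tau}
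We have $1/\tau\ge1-\mu$, with equality if $M\le3$. In particular, $\tau=k/(k-1)$ if $M=2$ and $h_0,\dots,h_k$ are pairwise linearly independent.
\end{theorem}

\begin{proof}
\emph{1) Achievability.} Let $M\le3$, and let $F$ be a nonzero homogeneous polynomial of degree $\delta\ge1$. We construct a linear matrix with
\begin{equation}
\label{eq:rep}
\rank A(h)=\delta-\mult_hF\quad\text{for all }h\ne0.
\end{equation}
Substituting it in~\eqref{eq:tau} gives $1/\tau\le1-\mu$. Products of polynomials correspond to block diagonal matrices, so we may assume that $F$ is irreducible. If $\delta=1$, take $A=F$. This settles $M\le2$.

For $M=3$ and $\delta\ge2$ we use the classical determinantal representation of a plane curve~\cite{Beauville,KeVi}, and recall the argument. Let $X$ be the normalization of the curve $F=0$, let $g$ be its genus, and let $\mathcal H$ be the pullback of the hyperplane bundle, of degree $\delta$. A general line bundle $\mathcal L$ of degree $g-1$ on $X$ has no nonzero section. By Riemann--Roch, $H^1(\mathcal L)=0$, and hence
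\[
\dim H^0(\mathcal L(B))=\deg B\quad\text{for every effective divisor }B.
\]
So $V_1=H^0(\mathcal L\otimes\mathcal H)$ and $V_2=H^0(\mathcal L\otimes\mathcal H^2)$ have dimensions $\delta$ and $2\delta$. Let $\Lambda$ be the space of linear forms on $\C^3$. The kernel $N$ of the multiplication map $V_1\otimes\Lambda\to V_2$ has dimension at least $\delta$. Define $A(h):N\to V_1$ by evaluating the second factor at $h$.

Let $\lambda_1,\lambda_2$ be a basis of the forms vanishing at $h\ne0$. Let $B$ be the greatest common divisor of their zero divisors on $X$. Its degree is the intersection number at $h$ of the curve with a general line through $h$, which is $\mult_hF$. The kernel of $A(h)$ consists of the pairs $(s_1,s_2)\in V_1^2$ with $s_1\lambda_1+s_2\lambda_2=0$. These are the pairs $(\lambda_2f,-\lambda_1f)$ with $f\in H^0(\mathcal L(B))$. Hence $\dim\ker A(h)=\mult_hF$. Taking $h$ off the curve shows that $\dim N=\delta$, and~\eqref{eq:rep} follows.

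\emph{2) Converse.} Let $M$ be arbitrary and $\rank A(h_0)=\delta\ge1$. Some $\delta\times\delta$ minor $F$ of $A$ is nonzero at $h_0$, and $F$ is homogeneous of degree $\delta$. After constant row operations, at least $\delta-\rank A(h_j)$ rows of this submatrix vanish at $h_j$. Thus $\mult_{h_j}F\ge\delta-\rank A(h_j)$, and so $\max_{j\ge1}\rank A(h_j)\ge(1-\mu)\delta$.

Finally, a binary form of degree $\delta$ has $\delta$ projective roots, counted with multiplicity, and they can be placed freely. So $\mu=1/k$ in the last case of the theorem.
\end{proof}

To study $\sigma$ we use the monomial constellations of real interference alignment~\cite{MGMK}; see also~\cite[Section 4]{Tao}.

\begin{lemma}
\label{lem:box}
Given finitely many linear forms $\ell$ on $\C^M$ and $\eta>0$, the ring generated by their coefficients contains a finite set $\Delta_0$ with $|\Delta_0|\ge2$ and $|\Delta_0+\ell(\Delta_0^M)|\le|\Delta_0|^{1+\eta}$ for each $\ell$.
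\end{lemma}

\begin{proof}
The monomials of degree at most $p$ in the coefficients generate a free abelian group $\Lambda_p\subset\C$. Its rank $b_p\ge1$ grows at most polynomially, so $b_{p+1}<(1+\eta)b_p$ for some $p$. Let $\Delta_0$ be the box $\{0,\dots,N-1\}^{b_p}$ in a basis of $\Lambda_p$. Then $\Delta_0+\ell(\Delta_0^M)$ lies in a box of side $cN$ in a basis of $\Lambda_{p+1}$, with $c$ independent of $N$. Take $N$ large.
\end{proof}

\begin{theorem}
\label{thm:sigma}
\begin{enumerate}
\item[(i)] If the entries of $h_0$ are linearly independent over the field generated by the entries of $h_1,\dots,h_k$, then $\sigma=M$.
\item[(ii)] Let $M=2$ and let $h_0,\dots,h_k$ be pairwise linearly independent. Then $\sigma=\tau=2$ if $k=2$, and $\sigma>\tau$ if $k\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:box} to $\ell_1,\dots,\ell_k$, and let $u$ be uniform on $\Delta_0^M$. The form $\ell_0$ is injective on this set, so $\sigma\ge M/(1+\eta)$.

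(ii) Choose nonzero $v_j\in\ker\ell_j$ for $1\le j\le k$. For nonconstant $u$, write $H_j=H(\ell_j(u))$ and $S=H_1+\dots+H_k>0$. Let $\theta_1,\dots,\theta_k$ be finitely valued scalars with $H(\theta_j)=H_j$, independent of each other and of $u$. Put $u'=u+\sum_j\theta_jv_j$. For $j\ge1$, the value $\ell_j(u')$ does not involve $\theta_j$, so $H(\ell_j(u'))\le S$. If the $\theta_j$ are scaled generically, then $\ell_0(u')$ determines $\ell_0(u)$ and every $\theta_j$. Hence
\begin{equation}
\label{eq:balance}
\sigma\ge1+H_0/S.
\end{equation}
Taking $u$ uniform on $\{0,v_1\}$ gives $\sigma\ge k/(k-1)$, which settles $k=2$.

For $k\ge3$, scale $v_2$ so that $\ell_3(v_2)=\ell_3(v_1)$. Then $\ell_0(v_2)\ne\ell_0(v_1)$, because $v_1\ne v_2$ and $\ell_0,\ell_3$ are independent. Scale $v_3,\dots,v_k$ so that the nonzero numbers $\ell_0(v_j)$ are all distinct. Let $u$ equal each $v_j$ with probability $\epsilon$, and $0$ otherwise. With $\varphi=\epsilon\log(e/\epsilon)$,
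\[
H_0=k\varphi+\cO(\epsilon^2),\qquad H_j\le(k-1)\varphi+\cO(\epsilon^2)\quad(j\ge1).
\]
The bound on $H_3$ improves by $2\epsilon$, since two atoms of mass $\epsilon$ merge. So $S<(k-1)H_0$ for small $\epsilon$, and~\eqref{eq:balance} gives $\sigma>k/(k-1)=\tau$.
\end{proof}

\subsection{From the deterministic model to Gaussian inputs}

A good $u$ may have widely spread values, so sending it directly can waste power. We compress many copies of it by a random linear map. The first construction below uses Kaufman's averaging argument for projections~\cite{Kaufman}. The second uses hashing into a torus, as in~\cite[Proposition 2.1]{GR}.

\begin{lemma}
\label{lem:mod}
Fix finitely many linear forms $\ell$, finitely many exponents $\beta\ge0$, a finitely valued $u$, and $\lambda>0$. For each $\rho$ there are $n$ and a finitely valued sequence $w^n$, with letters $w(i)\in\C^M$ of norm at most 1, such that for all these $\ell$ and $\beta$,
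\begin{equation}
\label{eq:mod}
\tfrac1nJ\big(\rho^{\beta/2}\ell(w^n)\big)=\min\{\beta,\lambda H(\ell(u))\}\log\rho+o(\log\rho).
\end{equation}
If the forms have integer coefficients, the error can be bounded by a constant that depends only on the forms and the number of exponents.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_m$ be independent copies of $u$, where $m=\lceil n\lambda\log\rho\rceil$. For a given $\ell$, put $a=(\ell(u_1),\dots,\ell(u_m))$. By the law of large numbers, $\frac1m\log\frac1{p(a)}\to H(\ell(u))$ in mean as $m\to\infty$.

In the general case take $n=1$, scale $u$ so that $\|u\|\le1$, and put
\begin{equation}
\label{eq:proj}
w=\frac1m\sum_{\nu=1}^m\xi_\nu u_\nu,
\end{equation}
with the $\xi_\nu$ independent and uniform on $D(1)$. Then $\ell(w)=\xi^Ta/m$. For every $\xi$, Lemma~\ref{lem:J}(a) gives the upper bound in~\eqref{eq:mod}, with an error independent of $\xi$. For distinct values $b,b'$ of $a$, the density of $\xi^T(b-b')$ is at most $1/(\pi\delta^2)$, where $\delta$ is the least distance between values of $\ell(u)$. So Lemma~\ref{lem:J}(e) applies with $\kappa=2m^2\delta^{-2}\rho^{-\beta}$ and gives the lower bound on average over $\xi$. The shortfalls from the upper bounds are nonnegative, and their sum over all $(\ell,\beta)$ has mean $o(\log\rho)$. Hence one $\xi$ serves all pairs.

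In the integer case take $u\in\Z^M$. Let $\Xi$ be an $n\times m$ matrix with independent entries uniform on the unit square of $\C$, and put
\[
w(i)=(2M)^{-1/2}\Big\{\sum_\nu\Xi_{i\nu}u_\nu\Big\}.
\]
Each coordinate of $\sqrt{2M}\,\ell(w^n)-\{\Xi a\}$ is a Gaussian integer of bounded modulus, so this difference has entropy $\cO(n)$. By Lemma~\ref{lem:J}(a)--(c), we may replace $\ell(w^n)$ by $\{\Xi a\}$ at a cost of $\cO(n)$.

The upper bound again follows from Lemma~\ref{lem:J}(a). For $b\ne b'$, the vector $\{\Xi b\}-\{\Xi b'\}$ is uniform modulo $\G^n$, so its density is at most 1. Thus Lemma~\ref{lem:J}(e) applies with $\kappa=(2\pi\rho^{-\beta})^n$. For fixed $\rho$, the errors that depend on $u$ and $\lambda$ are $o(n)$. Take $n$ large and choose $\Xi$ as before.
\end{proof}

\subsection{From Gaussian inputs to the deterministic model}

For the converse we must round an arbitrary input to finitely many values without adding much entropy to any $\ell_j$. Rounding to $\G$ works for integer coefficients. It fails in general, since for example $a+\sqrt2\,b$ determines both integers $a$ and $b$. The next lemma builds a grid suited to the given forms.

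\begin{lemma}
\label{lem:grid}
For every $\epsilon>0$ and all large $r$ there is a finite set $\Gamma\subset\C$ with two properties. Every point of $D(r)$ is within $\sqrt2$ of $\Gamma$. For $0\le j\le k$, the set $\ell_j(\Gamma^M)$ has at most $r^\epsilon$ points in any disc of radius 1.
\end{lemma}

\begin{proof}
Fix $0<\eta<\epsilon/(2M+4)$. Constants in this proof may depend on $\eta$. Take $\Delta_0$ from Lemma~\ref{lem:box} for $\ell_0,\dots,\ell_k$, and scale it into $D(1)$. Apply construction~\eqref{eq:proj} to a scalar $u$ uniform on $\Delta_0$, with the identity form, $\rho=r^2$, $\beta=1$ and $\lambda=1/\log|\Delta_0|$. The support of $rw$ is $\Delta=\frac rm\sum_\nu\xi_\nu\Delta_0\subset D(r)$, and
\begin{equation}
\label{eq:small}
|\Delta+\ell_j(\Delta^M)|\le|\Delta_0+\ell_j(\Delta_0^M)|^m=\cO(r^{2+2\eta}).
\end{equation}
By Lemma~\ref{lem:J}(a),(c) and~\eqref{eq:mod}, $H(\lfloor rw\rfloor)\ge J(rw)-\cO(1)=(2-o(1))\log r$. So the set $\lfloor\Delta\rfloor\subset\G$ has at least $r^{2-\eta}$ points for large $r$.

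Let $\Theta$ consist of $\lceil r^{2\eta}\rceil$ independent uniform points of $\G\cap D(3r)$. A fixed point of $\G\cap D(r+2)$ lies outside $\lfloor\Delta\rfloor+\Theta$ with probability at most $\exp(-cr^\eta)$, for some $c>0$. By the union bound, some $\Theta$ covers all these points. Then $\Gamma=\Delta+\Theta$ has the first property, and~\eqref{eq:small} gives
\[
|\Gamma+\ell_j(\Gamma^M)|\le|\Theta|^{M+1}|\Delta+\ell_j(\Delta^M)|=\cO(r^{2+(2M+4)\eta}).
\]

Choose a point of $\Gamma$ within $\sqrt2$ of each point of $5\G\cap D(r)$. This gives at least $c'r^2$ points, with $c'>0$, at mutual distances greater than 2. If $Q\subset\ell_j(\Gamma^M)$ lies in a disc of radius 1, its translates by these points are disjoint subsets of $\Gamma+\ell_j(\Gamma^M)$. Hence $|Q|=\cO(r^{(2M+4)\eta})$, which is at most $r^\epsilon$ for large $r$.
\end{proof}

\begin{lemma}
\label{lem:round}
Let $\epsilon>0$, and let $P$ be large in terms of $\epsilon$ and the channel vectors. For every $n$ and every random sequence $x^n$ in $\C^M$ of average power at most 1, there is a finitely valued $u\in\C^M$ with
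\[
\big|H(\ell_j(u))-J(\sqrt P\,\ell_j(x^n))\big|\le\epsilon n\log P,\qquad0\le j\le k.
\]
For integer channel vectors the right side can be replaced by $\cO(n)$, for all $P\ge1$.
\end{lemma}

\begin{proof}
We first remove peaks. Let $x'(i)=x(i)$ if $\|x(i)\|^2>P$, and $x'(i)=0$ otherwise. Let $p_i$ be the probability of the first case, so that $\sum_ip_i\le n/P$. Revealing which case occurs costs at most one bit per letter. With $c=\|h_j\|^2$, Lemma~\ref{lem:J}(a) gives
\[
J(\sqrt P\,\ell_j(x'^n))\le n+\sum_ip_i\log\Big(1+\frac{cP\,E\|x(i)\|^2}{p_i}\Big)\le n+\frac nP\log(1+cP^2)=\cO(n).
\]
Here we used that $p\log(1+q/p)$ is concave in $(p,q)$ and increasing in each variable.

The coordinates of $\sqrt P(x(i)-x'(i))$ lie in $D(P)$. Take $\Gamma$ from Lemma~\ref{lem:grid} with $r=P$ and exponent $\epsilon/2$. Round each coordinate to a nearest point of $\Gamma$, obtaining $\hat x(i)\in\Gamma^M$. The rounding errors are bounded, so Lemma~\ref{lem:J}(a),(c),(d) give
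\[
J(\ell_j(\hat x^n))=J(\sqrt P\,\ell_j(x^n))+\cO(n),\qquad
0\le H(\ell_j(\hat x^n))-J(\ell_j(\hat x^n))\le\tfrac\epsilon2n\log P+\cO(n).
\]
For integer vectors use $\Gamma=\G\cap D(P+2)$, and the term $\frac\epsilon2n\log P$ disappears.

Finally put $u=\sum_ic_i\hat x(i)$, with $c_i\in\C$ chosen so that $v\mapsto\sum_ic_iv_i$ is injective on each finite set $\ell_j(\Gamma^M)^n$. Then $H(\ell_j(u))=H(\ell_j(\hat x^n))$.
\end{proof}

The counterpart for Gaussian codebooks turns determinants into ranks. The idea is to treat power levels as additional linear dimensions.

\begin{lemma}
\label{lem:logdet}
Fix $T$, $L$ and a rational number $\tau'\ge\tau$. For $T\times MT$ linear matrices $A_1,\dots,A_L$ and numbers $r_1,\dots,r_L\ge0$, put
\begin{equation}
\label{eq:G}
g_j(S)=\log\det\Big(I+\sum_{l\in S}A_l(h_j)A_l(h_j)^H\Big),\qquad
G_j=\min_{S\subset\{1,\dots,L\}}\Big\{\sum_{l\notin S}r_l+g_j(S)\Big\}.
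\end{equation}
Then $G_0\le\tau'\max_{j\ge1}G_j+c$, where $c$ does not depend on the $A_l$ or the $r_l$.
\end{lemma}

\begin{proof}
The function $\Phi=2^{G_0-\tau'\max_{j\ge1}G_j}$ is semialgebraic in the numbers $2^{r_l/2}\ge1$ and the real and imaginary parts of the coefficients of the $A_l$. Suppose it is unbounded. By semialgebraic curve selection and Puiseux expansion~\cite{BCR}, $\Phi\to\infty$ along a curve whose coordinates are convergent Laurent series in a real parameter $s\downarrow0$, with poles of finite order. Along this curve, $r_l=2e_l\log(1/s)+\cO(1)$ for integers $e_l\ge0$. In this proof $\cO(1)$ means bounded as $s\downarrow0$.

Let $V_{jl}$ be the image of the $\C$-linear map
\[
\C[[s]]^{MT}\to\C((s))^T/\C[[s]]^T,\qquad b\mapsto A_l(h_j)b.
\]
It has finite dimension. Let $B$ be the matrix formed by placing the $A_l(h_j)$, $l\in S$, side by side. By the Cauchy--Binet formula, $\det(I+BB^H)$ is the sum of the squared moduli of all minors of $B$, including the empty minor 1. By the Smith normal form over $\C[[s]]$, the largest pole order of a minor is $\dim\sum_{l\in S}V_{jl}$. Therefore
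\[
G_j=2n_j\log(1/s)+\cO(1),\qquad n_j=\min_S\Big\{\sum_{l\notin S}e_l+\dim\sum_{l\in S}V_{jl}\Big\}.
\]

Rado's theorem~\cite{Schrijver} says that $n_j$ is the largest rank of a family consisting of $e_l$ vectors from $V_{jl}$ for each $l$. Choose $e_l$ vectors $b\in\C[[s]]^{MT}$ for each $l$. Let $A(h)$ have as its columns the principal parts of the corresponding vectors $A_l(h)b$. This is a linear matrix over $\C$, and it depends linearly on finitely many Taylor coefficients of the chosen vectors. A generic choice gives $\rank A(h_j)=n_j$ for all $j$ at once. By~\eqref{eq:tau}, $n_0\le\tau'\max_{j\ge1}n_j$. So $\Phi$ is bounded along the curve, a contradiction.
\end{proof}

\section{Gaussian IC}
\label{sec:gau}

Both results of this section are stated with the function
\[
\Psi(\alpha,s)=\min\Big\{1,\ \bar\alpha-\frac{\alpha}{1+s}\Big\}.
\]
For $s\ge1$, it is the largest $d$ satisfying
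\begin{equation}
\label{eq:Psi}
d\le1,\qquad d-(1-\alpha)^+\le s(\bar\alpha-d).
\end{equation}

\subsection{The optimal GDOF}

\begin{theorem}
\label{thm:gdof}
For all $M$, $k$, $\alpha>0$, and all nonzero complex channel vectors with $h_0$ in the span of the others,
\begin{equation}
\label{eq:region}
\mathcal D(\alpha)=\big\{d\in[0,1]^{k+1}:\ \big(d_0-(1-\alpha)^+,\ \bar\alpha-d_1,\dots,\bar\alpha-d_k\big)\in\mathcal T\big\},
\end{equation}
and $d_{sym}(\alpha)=\Psi(\alpha,\sigma)$. If the channel vectors have integer entries, then $C_{sym}=\Psi(\alpha,\sigma)\log\rho+\cO(1)$.
\end{theorem}

\begin{proof}
\emph{1) Achievability.}

\emph{a) Codebook generation and encoding.} Fix $u$ and $\lambda$, and put $t_j=\lambda H(\ell_j(u))$. Take $w^n$ from Lemma~\ref{lem:mod} for the forms $\ell_0,\dots,\ell_k$ and the exponents $\min\{1,\alpha\}$, $\alpha$ and $(\alpha-1)^+$. Treat $n$ channel uses as one letter. Each user draws one i.i.d.\ codebook, with letters distributed as
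\[
x_0(i)=\tfrac12\big(w(i)+\rho^{-\alpha/2}g(i)\big),\qquad g(i)\sim\mathcal{CN}(0,I/M),\qquad x_j(i)\sim\mathcal{CN}(0,1).
\]
The Gaussian variables are independent of each other and of $w^n$.

\emph{b) Decoding.} Each receiver decodes only its own message. It treats the interference as noise with its true, non-Gaussian, distribution. The rates $R_j=\frac1nI(x_j^n;y_j^n)$ are then achievable.

\emph{c) Rate analysis.} At receiver 0, the Gaussian terms have total variance $N_0$ within a constant factor of $\rho^{(1-\alpha)^+}$. By Lemmas~\ref{lem:J}(b) and~\ref{lem:mod},
\[
R_0=\log N_0+\tfrac1nJ\Big(\tfrac12\sqrt{\rho/N_0}\,\ell_0(w^n)\Big)
=\min\{1,(1-\alpha)^++t_0\}\log\rho+o(\log\rho).
\]
At receiver $j\ge1$, the noise and the term from $g$ have constant total variance $N_j$. Hence
\begin{align*}
R_j&=\log\frac{\rho+N_j}{N_j}+\tfrac1nJ\Big(\tfrac12\sqrt{\tfrac{\rho^\alpha}{\rho+N_j}}\,\ell_j(w^n)\Big)-\tfrac1nJ\Big(\tfrac12\sqrt{\tfrac{\rho^\alpha}{N_j}}\,\ell_j(w^n)\Big)\\
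&\ge\big(1+\min\{(\alpha-1)^+,t_j\}-t_j\big)\log\rho-o(\log\rho)\\
&=\min\{1,\bar\alpha-t_j\}\log\rho-o(\log\rho).
\end{align*}
For $\alpha<1$ we used only that the middle term is nonnegative. The region $\mathcal D(\alpha)$ is closed, by a diagonal argument, so it contains the right side of~\eqref{eq:region}.

For integer vectors all errors above are $\cO(1)$, uniformly in $u$ and $\lambda$. We may then optimize $u$ and $\lambda$ at fixed $\rho$, which gives $C_{sym}\ge\Psi(\alpha,\sigma)\log\rho-\cO(1)$.

\emph{2) Converse.} For reliable codes of length $n$, put $f_j=J(\rho^{\alpha/2}\ell_j(x_0^n))$. Fano's inequality and Lemma~\ref{lem:J}(b) give
\begin{equation}
\label{eq:c0}
nR_0\le f_0+n(1-\alpha)^+\log\rho+o(n).
\end{equation}
Given $x_j^n$, receiver $j\ge1$ sees exactly its one interference signal in noise. So
\begin{equation}
\label{eq:cj}
nR_j\le\mathsf h(y_j^n)-\mathsf h(z_j^n)-f_j+o(n)\le n\bar\alpha\log\rho-f_j+\cO(n).
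\end{equation}
Also $R_j\le\log\rho+\cO(1)$ for every $j$. Apply Lemma~\ref{lem:round} with $P=\rho^\alpha$, and put $\lambda=1/(n\log\rho)$. For large $n$ and $1\le j\le k$,
\[
\frac{R_0}{\log\rho}-(1-\alpha)^+\le\lambda H(\ell_0(u))+\epsilon',\qquad
\lambda H(\ell_j(u))\le\bar\alpha-\frac{R_j}{\log\rho}+\epsilon',
\]
where $\epsilon'=\alpha\epsilon+\cO(1/\log\rho)$. Since $\mathcal T$ is closed and $\epsilon$ is arbitrary, every limit point of $R(\rho)/\log\rho$ lies in the right side of~\eqref{eq:region}. On the diagonal, the conditions in~\eqref{eq:region} are those of~\eqref{eq:Psi} with $s=\sigma$. For integer vectors $\epsilon'=\cO(1/\log\rho)$, and~\eqref{eq:sigma} gives $C_{sym}\le\Psi(\alpha,\sigma)\log\rho+\cO(1)$.
\end{proof}

The optimal scheme splits no message and decodes no interference. Its gain comes from the joint law of the antenna signals. Sums of discrete and Gaussian inputs were used in a similar way for two users in~\cite{DTD}.

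\subsection{The GDOF of Gaussian message splitting}

\begin{theorem}
\label{thm:split}
Under the assumptions of Theorem~\ref{thm:gdof}, $d_G(\alpha)\le\Psi(\alpha,\tau)$. Equality holds if $\alpha\le1$. It holds for all $\alpha$ if $M=2$ and the channel vectors are pairwise linearly independent.
\end{theorem}

\begin{proof}
\emph{1) Achievability.}

\emph{a) Case of $\alpha\le1$.} Take a linear matrix with $n_0=\rank A(h_0)\ge1$, and put $n_*=\max_{j\ge1}\rank A(h_j)$. Pass to an $n_0\times n_0$ submatrix that is invertible at $h_0$, and let $T=n_0+n_*$. In the first $n_0$ channel uses, antenna $a$ sends a constant multiple of $A^{(a)}w$, where $w\sim\mathcal{CN}(0,I)$. In all $T$ uses, transmitter 0 adds a white Gaussian signal of power $\rho^{-\alpha}/2$. This defines the covariance of a single Gaussian codebook.

The other users send white Gaussian codewords, and all receivers treat interference as noise. Receiver 0 has $n_0$ dimensions of strength $\rho$ and $n_*$ of strength $\rho^{1-\alpha}$. Receiver $j\ge1$ has interference of strength $\rho^\alpha$ in at most $n_*$ dimensions, and bounded interference in the rest. Every user therefore obtains GDOF at least $1-\alpha n_*/T=\Psi(\alpha,n_0/n_*)$. Let $n_0/n_*$ approach $\tau$.

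\emph{b) Case of $M=2$ and $\alpha>1$.} Let $T=1$ and $L=k$. Part $l$ has GDOF $d/k$ and is sent with power $1/k$ along $\ker\ell_l$. The other users send Gaussian codewords with GDOF $d$. Receiver 0 hears all parts and decodes them if $d<1$. Receiver $j\ge1$ hears $k-1$ parts and decodes them jointly with its own message. The multiple access conditions hold for large $\rho$ if $d<1$ and $d+(k-1)d/k<\alpha$. By Theorem~\ref{thm:tau}, this is $d<\Psi(\alpha,\tau)$.

\emph{2) Converse.} Fix $T$ and $L$. Consider codes with $n$ letters, in which part $l$ carries $r_l$ bits per letter. Write $\rho^\alpha\Sigma_l=B_lB_l^H$ with $B_l$ square. Let $A_l^{(a)}$ be the $T$ rows of $B_l$ that belong to antenna $a$. Then part $l$ contributes the covariance $A_l(h_j)A_l(h_j)^H$ to each letter of $\rho^{\alpha/2}\ell_j(x_0)$.

Define $g_j$ and $G_j$ by~\eqref{eq:G}. Let $f_j$ be $J(\rho^{\alpha/2}\ell_j(x_0^{nT}))$, computed for fixed codebooks and then averaged over them. We claim that
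\begin{equation}
\label{eq:ens}
f_j=nG_j+o(n),\qquad0\le j\le k.
\end{equation}
Identities of this kind underlie the analysis of random code ensembles in~\cite{BEK}; we give a proof.

For the upper bound, reveal the parts outside a set $S$. This costs $n\sum_{l\notin S}r_l$ bits. The remaining mutual information is at most $ng_j(S)$, by the Gaussian maximum entropy bound.

For the lower bound, note that $g_j$ is increasing and submodular, with $g_j(\emptyset)=0$. Edmonds' formula for polymatroids~\cite{Schrijver} gives numbers $0\le r_l'\le r_l$ with $\sum_lr_l'=G_j$ and $\sum_{l\in S}r_l'\le g_j(S)$ for all $S$. Fix $0<\delta<1$, and reveal all but $\lfloor(1-\delta)nr_l'\rfloor$ bits of part $l$. What remains is a Gaussian random code for a multiple access channel, at rates that satisfy its decoding conditions. The remaining bits can be decoded, so $f_j\ge(1-\delta)nG_j-o(n)$. This proves~\eqref{eq:ens}.

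Inequalities~\eqref{eq:c0} and~\eqref{eq:cj}, with block length $nT$, remain valid after averaging over the codebooks. For a symmetric rate $R$, they combine with~\eqref{eq:ens} and Lemma~\ref{lem:logdet} to give
\[
R-(1-\alpha)^+\log\rho\le\frac{G_0}T\le\frac{\tau'\max_{j\ge1}G_j+c}T\le\tau'(\bar\alpha\log\rho-R)+c',
\]
where $c'$ does not depend on $\rho$. Also $R\le\log\rho+\cO(1)$. Let $\rho\to\infty$, then $\tau'\downarrow\tau$, and use~\eqref{eq:Psi}.
\end{proof}

\subsection{Interpretation of the GDOF}

As a function of $\alpha$, $\Psi(\alpha,s)$ has the shape of a V. It falls from 1 to $s/(1+s)$ at $\alpha=1$, and returns to 1 at $\alpha=1+1/s$. For $M=1$ the interference signals are degraded and $\sigma=\tau=1$, in agreement with~\cite{BPT}. A second antenna already separates the two curves.

\begin{corollary}
\label{cor:two}
Let $M=2$, and let $h_0,\dots,h_k$ be pairwise linearly independent. If $k=2$, then $d_G(\alpha)=d_{sym}(\alpha)$ for all $\alpha$. If $k\ge3$, then $d_G(\alpha)<d_{sym}(\alpha)$ for $0<\alpha<2-1/k$, and both equal 1 for $\alpha\ge2-1/k$.
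\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:tau}--\ref{thm:split}. The function $\Psi(\alpha,s)$ is strictly increasing in $s$ wherever it is below 1.
\end{proof}

So in this family the loss is invisible with three users, the number considered in~\cite{BLK}, and it occurs on every channel with four. This does not contradict the extension to more users proposed in~\cite{BLK}. There the cross matrices have full column rank, which preserves degradedness at high signal-to-noise ratio.

\begin{corollary}
\label{cor:kakeya}
Let $M=2$.
\begin{enumerate}
\item[(i)] Let $k=3$, $h_1=(1,0)$, $h_2=(0,1)$, $h_3=(1,1)$ and $h_0=(1,s)$, where $s\in\C\setminus\{0,1\}$. Then $d_G(1)=3/5$. If $s\notin\mathbb Q$, then $d_{sym}(1)=2/3$. If $s=a/b$ in lowest terms, then $2/3-d_{sym}(1)$ lies between two positive absolute constants times $1/\log(2+|a|+|b|)$. For $s=-1$,
\[
0.6418<\frac{\log12}{\log48}\le d_{sym}(1)\le\frac{11}{17}<0.6471.
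\]
\item[(ii)] The infimum of $d_{sym}(1)$ over all $k\ge2$ and all pairwise linearly independent integer vectors equals $1/2$ if and only if the arithmetic Kakeya conjecture is true.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $d_{sym}(1)=\sigma/(1+\sigma)$ and $d_G(1)=\tau/(1+\tau)$. In (i), $\tau=3/2$, and Theorem~\ref{thm:sigma}(i) gives $\sigma=2$ for $s\notin\mathbb Q$. For $s=a/b$, Tao~\cite[Theorem 1.3(i)]{Tao} proved that $2-\sigma$ is comparable to $1/\log(2+|a|+|b|)$. For $s=-1$, the bound $\sigma\le11/6$ is due to Katz and Tao~\cite{KT99}, and $\sigma\ge\log12/\log4$ to Shin~\cite{Shin} and Zong~\cite{Zong}. For (ii), the entropy form of the conjecture states that the infimum of $\sigma$ over these vectors is 1~\cite{GR,Tao}.
\end{proof}

Any better bound on the Katz--Tao constant, such as $\sigma<1.8264$ in~\cite{Far}, is a better capacity bound, and the converse also holds. The failure of Gaussian codebooks at $s=-1$ can be seen from Ruzsa's example (see~\cite{Lemm}). Let $u$ be uniform on $\{(0,0),(1,0),(0,1)\}$. Receiver 0 distinguishes all three points and gets $1.585$ bits, while each other receiver sees only $0.918$ bits. The ratio exceeds $\tau=3/2$.

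The value $1/2$ in (ii) is that of a single-antenna interferer. The conjecture thus says that suitably placed receivers can make the second antenna almost useless, although none of them lies in the direction of the intended receiver.

\begin{corollary}
\label{cor:generic}
Let $k\ge M\ge2$ and $q=\lfloor k^{1/(M-1)}\rfloor$. For almost all channel vectors,
\[
d_{sym}(1)=\frac M{M+1},\qquad d_G(1)\le\frac1{2-1/q}.
\]
If $M=3$, then almost everywhere
\begin{equation}
\label{eq:nagata}
d_G(1)\ge\frac1{2-k^{-1/2}},
\end{equation}
with equality when $k$ is a square. For nonsquare $k\ge10$, equality almost everywhere is equivalent to Nagata's conjecture for $k$ points.
\end{corollary}

\begin{proof}
A finitely generated field is countable, so Theorem~\ref{thm:sigma}(i) applies almost everywhere. Theorems~\ref{thm:tau} and~\ref{thm:split} give $d_G(1)\le1/(2-\mu)$, with equality for $M=3$.

Let $Z_{\delta,m}$ be the set of $(h_1,\dots,h_k)$ for which some nonzero form of degree $\delta$ vanishes to order at least $m$ at every $h_j$. It is defined by a rank condition, so it is Zariski closed. A nonzero polynomial that vanishes to order $m$ on the grid $\{1,\dots,q\}^{M-1}$ has degree at least $mq$, by the Schwartz--Zippel lemma with multiplicities~\cite{DKSS}. So for $\delta<mq$, the set $Z_{\delta,m}$ is proper and has measure zero. Hence $\mu\le1/q$ almost everywhere.

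Let $M=3$ and fix $h_1,\dots,h_k$. For each pair $(\delta,m)$ that admits a nonzero form, choose one. Almost every $h_0$ avoids the zeros of these countably many forms, and then the condition $F(h_0)\ne0$ does not affect $\mu$. A form exists whenever $\binom{\delta+2}2>k\binom{m+1}2$. Thus $\mu\ge k^{-1/2}$, which is~\eqref{eq:nagata}, and for square $k$ the two bounds agree. Nagata's conjecture~\cite{Nagata} states that $Z_{\delta,m}$ is proper whenever $\delta\le m\sqrt k$. For nonsquare $k$, this is the statement that $\mu\le k^{-1/2}$ almost everywhere.
\end{proof}

See~\cite{Nag26} for recent work on Nagata's conjecture; nothing here depends on it. As $k$ grows, Gaussian message splitting falls back to the single-antenna value $1/2$ on almost every channel, while the optimum stays at $M/(M+1)$. The ratio between the two can therefore be arbitrarily close to 2.

\section{Conclusion}
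\label{sec:con}

Injectivity alone does not make Gaussian message splitting GDOF optimal. In the one-to-many MISO IC with a common cross-link exponent, the optimal symmetric GDOF is governed by an entropy inequality among the channel's linear forms. Gaussian message splitting is limited by the corresponding rank inequality. With two antennas and pairwise independent channel vectors, the best constants in the two inequalities differ as soon as three receivers are interfered with.

Three points remain open. We have not evaluated $\sigma$ in general, and Corollary~\ref{cor:kakeya} shows that this includes the arithmetic Kakeya problem. For $M\ge4$ we do not know whether $1/\tau=1-\mu$, and for $M\ge3$ with $\alpha>1$ we have not determined $d_G$. Finally, cross links with different strength exponents are not covered.

\end{document}
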